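# The Price of Combining Client-Side and Server-Side Differential Privacy in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) systems often carry two differential privacy (DP) guarantees: one for the uploads seen by the server, and a stricter one for the released model. For weighted averages, known schemes pay only for the more demanding of the two. We show that this rule fails in general, and we determine by how much. If $M$ clients suffice for a task under each guarantee separately, and the client-side budget is at most one, then $O(M^{3/2}\sqrt{\log(3/\delta)})$ clients suffice under both. The exponent $3/2$ is optimal. It is attained by a classical problem, learning sparse parities under a biased product distribution. We then study the test behind priority-based aggregation, which asks whether a group of clients follows a reference distribution on $k$ values. We determine its sample complexity under both guarantees up to one factor of $\log k$. It can be about $k^{4/3}$ when each guarantee alone costs $k$. All our lower bounds allow unlimited interaction between the server and the clients.

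## I. Introduction

Phones, vehicles and medical devices hold much of the data from which predictive models are learned. Federated learning (FL) leaves these data in place and moves only messages. The messages can still leak information to two audiences. The server sees the uploads, and everyone may see what the server releases. Several designs therefore give the uploads a local differential privacy (DP) guarantee and the release a stricter central one [1]–[3].

Each guarantee is well understood on its own [4]–[6]. Their combination has mostly been studied for averages. In the scheme of Wei et al. [2], clients perturb their updates, and the server counts this noise toward its own requirement and adds only the missing variance. Talaei and Izadi [1] extend this to unequal, time-varying aggregation weights, which they call impact factors. In both works the total variance is the larger of the two required variances. We call the corresponding principle the *maximum rule*: two guarantees cost about as much as the more expensive one. Amplification by shuffling confirms the rule for Euclidean convex learning [7]–[9]. Recent work obtains the central cost for sums under local privacy by correlating the clients' noise [10], a resource we do not assume.

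The scheme in [1] asks the server for more than an average, since it must also judge data quality in order to assign impact factors. This raises the question of whether the maximum rule holds for that judgment, and for learning in general. We know of no earlier lower bound for the combination that exceeds the two separate costs by more than a constant factor.

Our contributions are the following.

- We determine the worst-case price of combining the guarantees. It raises the sample complexity to the power $3/2$, and a classical learning problem attains this exponent (Theorems 1–3).
- We determine the sample complexity of identity testing under both guarantees, up to a factor $\log k$. It contains a third term, involving the product of the two privacy budgets. The same bounds apply to choosing impact factors for two groups of clients (Theorem 4 and Corollary 1).
- We show that the worst-case exponent is $2$ for pure server-side DP, and that the gap can be exponential for large client-side budgets. We also give a general condition under which the server-side cost does not increase (Theorems 5 and 6).

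Several ingredients come from earlier work. When each client speaks once, the approximate-DP bound of Theorem 1 follows from shuffling [7], [8] and subsampling. We extend the clone argument of [8] to fully interactive protocols, which can be exponentially more powerful [11]. Georgiev and Hopkins [12] used the robustness implied by privacy to obtain computational lower bounds. Our learning bound combines that idea with statistical query techniques [4], [13], [14], and is unconditional.

The complexity of identity testing is known in the central model [15], and in the local model when each client speaks once [16], [17]. Our tester uses domain compression [17], [18]. Our lower bound uses Paninski's perturbations [19] and is related to polynomial methods for tolerant testing [20]. At client-side budget one, our third term has the same form as a term in the pan-private rate of [17]. That result does not apply here, because it requires the server's memory to satisfy the stricter guarantee.

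Section II gives preliminaries, and Section III presents the model and a general scheme. Sections IV and V analyze learning and the choice of impact factors. Section VI treats further scenarios, and Section VII concludes.

## II. Preliminaries

### A. Federated Learning

There are $N$ clients, and client $i$ holds a record $x_i$ from a finite set $\mathcal X$. In a *protocol*, the server and the clients exchange finitely many messages, in an order that may depend on earlier messages. A client may keep state and speak many times. The parties' coins are independent. The transcript $\pi$ consists of all messages and the server's coins. The release $Y$ is a function of $\pi$.

The law of a client's next message depends only on its record and the earlier messages. Collecting factors by sender gives the standard rectangle property: with respect to a fixed measure $\nu$, the transcript has density $\prod_i a_i(\pi,x_i)$. For a signed measure $Q$ on $\mathcal X$, put $a_i(\pi,Q)=\sum_xQ(x)a_i(\pi,x)$. Every density integrates to one, so multilinearity gives

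$$\int\prod_{i=1}^N a_i(\pi,Q_i)\,d\nu(\pi)=\prod_{i=1}^N Q_i(\mathcal X).\tag{1}$$

A *task* is a family of distributions on $\mathcal X$, each with a set of acceptable outputs. A protocol solves the task if $Y$ is acceptable with probability at least $2/3$ whenever the records are i.i.d. from a member of the family. The task is *nontrivial* if two members have disjoint acceptable sets.

We write $\mathrm{TV}$ for total variation distance, $e_x$ for the point mass at $x$, and $C$ for sufficiently large absolute constants.

### B. Differential Privacy

**Definition 1 (DP).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all events $E$ and all datasets $D,D'$ that differ in one record.

We use the Laplace mechanism, basic composition, and two further facts.

*Subsampling* [21]. If a mechanism on $n$ records is $(\ln(1+a),\delta)$-DP, then running it on $n$ out of $N$ records, drawn without replacement, is $(an/N,\delta)$-DP.

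*Exponential mechanism* [22], [4]. Let $\mathcal H$ be a finite class of losses with values in $[0,1]$, and let $\mathcal L_D(h)$ be the empirical mean of $h$. Drawing $h$ with probability proportional to $e^{-\lambda\mathcal L_D(h)}$ is $(2\lambda/N,0)$-DP. With probability at least $0.9$, its excess empirical loss is at most $\ln(10|\mathcal H|)/\lambda$. In particular, for $\epsilon\le1$, any fixed population accuracy is reached with $O(\log(2|\mathcal H|)/\epsilon)$ records.

## III. Two-Sided Differential Privacy in Federated Learning

### A. Threat Model and Design Goals

The server follows the protocol and sees the whole transcript. An outside observer sees the release.

**Definition 2 (Two-sided DP).** A protocol is *client-side private* if $\pi$ is $(\epsilon_0,0)$-DP. It is *server-side private* if $Y$ is $(\epsilon,\delta)$-DP. It is *two-sided* if it is both.

Both conditions refer to the raw records and average over all coins. Client noise therefore counts toward the server-side guarantee, as it does in [1]. Unless stated otherwise,

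$$0<\epsilon_0\le1,\qquad 0<\epsilon\le1,\qquad 0\le\delta\le\epsilon.$$

Remark 1 extends the main lower bounds to approximate client-side DP.

Let $N_{\rm cl}$, $N_{\rm sv}$ and $N_{\rm both}$ be the least numbers of clients needed to solve a task under client-side, server-side and two-sided privacy. Put

$$M=\max\{N_{\rm cl},N_{\rm sv}\}.$$

The maximum rule is the assertion that $N_{\rm both}$ is comparable to $M$.

After null transcripts are discarded, client-side privacy gives

$$0<a_i(\pi,x)\le e^{\epsilon_0}a_i(\pi,x')\quad\text{for all }i,\pi,x,x'.\tag{2}$$

### B. Proposed Privacy-Preserving Scheme

Take any client-side private protocol with $n$ roles. The server selects $n$ of its $N$ clients at random, assigns them to the roles in random order, and runs the protocol. It does not release the selection or the assignment. These choices are independent of the data, so client-side privacy and accuracy are unchanged.

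The next lemma measures the server-side privacy that the client noise provides.

**Lemma 1 (Credit for client noise).** *Assign $n$ records to the $n$ roles by a uniform permutation. Let $p,p'$ be the probabilities of an event of the role-indexed transcript on two adjacent datasets. For every $H\ge1$,*

$$|p-p'|\le\epsilon_0\sqrt{\frac{8H}{n}}\left(\frac{p+p'}2+e^{-H}\right).\tag{3}$$

*Proof.* Call a signed measure $Q$ of total mass one *admissible* if $a_i(\pi,Q)\ge0$ for all $i,\pi$. For admissible $Q_1,\dots,Q_n$, identity (1) shows that

$$\frac1{n!}\sum_\sigma\prod_i a_i(\pi,Q_{\sigma(i)})\tag{4}$$

is a probability density. It is symmetric and multilinear in the $Q_j$.

Suppose the first record is $x$ in one dataset and $x'$ in the other. Put $\tau=\tanh(\epsilon_0/2)$, $\theta=1/e$ and $\bar Q=(e_x+e_{x'})/2$. By (2), the measures

$$Q_\pm=\bar Q\pm\frac{e_x-e_{x'}}{2\tau},\qquad R_j=\frac{e_{x_j}-\theta\bar Q}{1-\theta}\quad(j\ge2)$$

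are admissible. They satisfy

$$e_x=\tfrac{1+\tau}2Q_++\tfrac{1-\tau}2Q_-,\qquad e_{x_j}=\tfrac\theta2Q_++\tfrac\theta2Q_-+(1-\theta)R_j.$$

The formula for $e_{x'}$ has $-\tau$ in place of $\tau$.

The transcript can thus be generated by giving each record an independent label $+1$, $-1$ or $0$ with these weights, and then sampling from (4). By symmetry, the second step depends only on the set $I$ of records with nonzero labels and on the mean $W$ of those labels.

Take expectations with the first label uniform on $\pm1$. Its conditional mean given $(I,W)$ is $W$. Hence, for some $\phi=\phi(I,W)\in[0,1]$,

$$p=\mathbb E[(1+\tau W)\phi],\qquad p'=\mathbb E[(1-\tau W)\phi].$$

For $0\le u\le1$, Hoeffding's inequality gives

$$\Pr[|W|>u]\le2\,\mathbb E e^{-|I|u^2/2}\le2\big(1-\theta(1-e^{-u^2/2})\big)^n\le2e^{-nu^2/8}.$$

Set $t=\sqrt{8H/n}$. Integrating the tail gives $\mathbb E(|W|-t)_+\le\frac8{nt}e^{-H}\le te^{-H}$. Since $2\tau\le\epsilon_0$ and $\mathbb E\phi=(p+p')/2$, inequality (3) follows. ∎

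**Theorem 1 (General conversion).** *A client-side private protocol with $n$ clients can be made two-sided with any number*

$$N\ge\max\left\{n,\ \frac{2\epsilon_0}{\epsilon}\min\{n,\sqrt{8nH}\}\right\}\tag{5}$$

*of clients, in each of the following cases.*

1. *If $\delta>0$, take $H=\ln(3/\delta)$. The output law on i.i.d. data is unchanged.*
2. *If $\delta=0$, take $H=\infty$. The output law is again unchanged.*
3. *If $\delta=0$ and the output set $\mathcal Y$ is finite, one may take $H=\ln(10|\mathcal Y|)$. The output is then replaced by a uniform one with probability $1/10$.*

*Proof.* The original output is $(\ln(1+2\epsilon_0),0)$-DP. Subsampling therefore settles every case in which $8H\ge n$.

Otherwise, $\epsilon_1=\epsilon_0\sqrt{8H/n}\le1$, and (3) gives $p\le(1+2\epsilon_1)p'+2e^{-H}$. In case 1 this is $(\ln(1+2\epsilon_1),\delta)$-DP.

In case 3, an output of probability $p$ acquires probability $\tilde p=0.9p+e^{-H}$. Inequality (3) gives $|\tilde p-\tilde p'|\le\epsilon_1(\tilde p+\tilde p')/2$, which implies $(\ln(1+2\epsilon_1),0)$-DP.

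In both cases, subsampling reduces the budget to $2\epsilon_1n/N\le\epsilon$. ∎

In cases 1 and 2, the release may contain every intermediate broadcast. The proof involves only the records of two adjacent datasets, so it also applies to infinite record spaces.

No extra clients are needed until $\epsilon$ falls below about $\epsilon_0\sqrt{H/n}$. Up to the factor $\sqrt H$, this is the threshold found for averages in [1]. There, one budget is divided among $R$ exposed uploads and among $T$ broadcasts, and with equal weights the server adds noise when $T>R\sqrt N$.

For convex $1$-Lipschitz losses on the Euclidean unit ball in $\mathbb R^d$, excess risk $\alpha$ is achievable with $n=O(d/(\alpha^2\epsilon_0^2))$ [5]. The second term of (5) is then $O(\sqrt{d\ln(3/\delta)}/(\alpha\epsilon))$, the privacy term for a trusted server [6]. This recovers the maximum rule in that case.

## IV. Sample Complexity Analysis of Two-Sided Learning

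We now show that Theorem 1 is nearly optimal even for a task whose server-side cost is very small. Fix a protocol with $N$ clients and a set $E$ of outputs, and write

$$f(P)=\Pr_{P^{\otimes N}}[Y\in E]=\int_{Y\in E}\prod_i a_i(\pi,P)\,d\nu .$$

The integral extends $f$ to a polynomial on complex measures. Each guarantee restricts this polynomial in a different way.

**Lemma 2 (Server-side slope).** *Under server-side privacy, all distributions $P,P'$ satisfy*

$$|f(P)-f(P')|\le\Lambda\,\mathrm{TV}(P,P'),\qquad\Lambda=2N\epsilon.$$

*Proof.* Changing one record changes the probability of $E$ by at most $1-e^{-\epsilon}+\delta\le2\epsilon$. The two samples can be coupled to differ in $N\,\mathrm{TV}(P,P')$ records on average. ∎

**Lemma 3 (Client-side growth).** *Assume client-side privacy and let $\omega\ge2\epsilon_0\sqrt N$. For distributions $P,Q,Q'$, the polynomial $g(z)=f(P+z(Q-Q'))$ satisfies*

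$$|g(z)|\le e^{\omega^2|z|^2/2}\qquad(z\in\mathbb C).\tag{6}$$

*Consequently $|g''(0)|\le3\omega^2$, and $|f(P)-f(P')|\le2\omega\,\mathrm{TV}(P,P')$ for all distributions $P,P'$.*

*Proof.* Put $Z_i=a_i(\pi,Q-Q')/a_i(\pi,P)$, and take expectations under $P^{\otimes N}$. By (2), $|Z_i|\le e^{\epsilon_0}-1\le2\epsilon_0$. By (1), $\mathbb E\prod_{i\in I}Z_i=0$ for every nonempty set $I$.

We have $g(z)=\mathbb E[\mathbf 1_{Y\in E}\prod_i(1+zZ_i)]$. The Cauchy–Schwarz inequality gives

$$|g(z)|^2\le\mathbb E\prod_i|1+zZ_i|^2\le\mathbb E\prod_i\big(1+4\epsilon_0^2|z|^2+2\operatorname{Re}(z)Z_i\big)=(1+4\epsilon_0^2|z|^2)^N.$$

This proves (6). Cauchy's estimates on circles of radii $1/\omega$ and $\sqrt2/\omega$ give $|g'(0)|\le2\omega$ and $|g''(0)|\le3\omega^2$.

For the last claim, write $P'-P=\mathrm{TV}(P,P')(Q-Q')$ with distributions $Q,Q'$. Then apply the derivative bound at each point of the segment from $P$ to $P'$. ∎

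The next lemma is the statistical dimension argument of [13], adapted to full interaction. It holds for every $\epsilon_0>0$.

**Lemma 4 (Hidden distributions).** *Let $(1+\psi_\theta)P_0$, for $\theta$ in a finite set $\Theta$, be distributions with $|\psi_\theta|\le1$. Suppose each $\psi_\theta$ is orthogonal in $L_2(P_0)$ to all but a fraction $\rho$ of the family. Let $\Pi_\theta$ and $\Pi_0$ be the transcript laws of a client-side private protocol under $(1+\psi_\theta)P_0$ and $P_0$. For uniform $\theta$,*

$$\mathbb E_\theta\,\mathrm{TV}(\Pi_\theta,\Pi_0)\le N(e^{\epsilon_0}-1)\sqrt\rho .$$

*Proof.* The Gram matrix of the family has absolute row sums at most $\rho|\Theta|$. Hence $\mathbb E_\theta\langle\phi,\psi_\theta\rangle^2\le\rho\|\phi\|_2^2$ for every $\phi$.

For a fixed transcript, let $\phi_i=a_i(\pi,\cdot)/a_i(\pi,P_0)-1$ and $Z_{i\theta}=\langle\phi_i,\psi_\theta\rangle$. By (2), $\mathbb E_\theta|Z_{i\theta}|\le(e^{\epsilon_0}-1)\sqrt\rho$.

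The likelihood ratio of $\Pi_\theta$ to $\Pi_0$ is $\prod_i(1+Z_{i\theta})$. Its factors are nonnegative, so it is at least $1-\sum_i|Z_{i\theta}|$. Therefore $\mathrm{TV}(\Pi_\theta,\Pi_0)\le\mathbb E_{\Pi_0}\sum_i|Z_{i\theta}|$. Average over $\theta$. ∎

The learning task is as follows. A feature vector $x\in\{\pm1\}^d$ has independent coordinates of mean $1/2$. Its label is $y=\chi_S(x)=\prod_{j\in S}x_j$, for an unknown set $S$ of size $s$. Any classifier with error at most $1/6$ is acceptable. The bias makes each relevant feature weakly detectable, a fact familiar from smoothed learning [23].

**Theorem 2 (Sparse parities).** *Let $r=\lceil s^{2/3}\rceil$ and $d=s^24^r$. Fix $c>0$ and let $\epsilon_0,\epsilon\in[2^{-cs},1]$. As $s\to\infty$,*

$$N_{\rm cl}=2^{\pm o(s)}\frac{4^s}{\epsilon_0^2},\qquad N_{\rm sv}=\frac{2^{\pm o(s)}}{\epsilon},\qquad N_{\rm both}=2^{\pm o(s)}\left(\frac{4^s}{\epsilon_0^2}+\frac{2^s}{\epsilon}\right).$$

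*Proof.* Note that $d=2^{o(s)}$. Two distinct parities of size $s$ disagree with probability $(1-2^{-|S\triangle S'|})/2\ge3/8$. Their acceptable sets $E_S$ are therefore pairwise disjoint.

*Upper bounds.* The exponential mechanism gives $N_{\rm sv}=O(s\log d/\epsilon)$.

The correlation $\mathbb E[yx_j]$ is $2^{1-s}$ for $j\in S$ and $2^{-1-s}$ otherwise. Split the clients into $d$ groups, and let group $j$ report $yx_j$ by randomized response. By Hoeffding's inequality, $O(4^sd\log d/\epsilon_0^2)$ clients recover $S$ with probability $0.9$. Case 3 of Theorem 1, with $H=O(s\log d)$, gives the upper bound on $N_{\rm both}$.

*Lower bounds.* Lemma 2 and disjointness give $N_{\rm sv}\ge1/(6\epsilon)$.

For the other two bounds, we remove the low-degree correlations by a small change of distribution. Put $w_j=x_j-1/2$ and $w_J=\prod_{j\in J}w_j$. These monomials are orthogonal, and

$$\chi_S=\sum_{J\subseteq S}2^{|J|-s}w_J .$$

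Let $g_S$ be the sum of the terms with $|J|<r$. Since $|w_j|\le3/2$,

$$\|g_S\|_\infty\le2^{-s}\sum_{j<r}\binom sj3^j\le\eta,\qquad \eta:=2^{-s}(3s)^r=2^{-s+o(s)}.$$

Let $P_S$ be the law of a correctly labeled example, and let $P_0$ be the law with an independent uniform label. Define

$$\psi_S(x,y)=y\,\frac{\chi_S(x)-g_S(x)}{1+\eta},\qquad\tilde P_S=(1+\psi_S)P_0.$$

Then $|\psi_S|\le1$, so $\tilde P_S$ is a distribution. Moreover,

$$\mathrm{TV}(P_S,\tilde P_S)=\frac{\mathbb E|\eta\chi_S+g_S|}{2(1+\eta)}\le\eta.$$

The functions $\psi_S$ and $\psi_{S'}$ are orthogonal unless $|S\cap S'|\ge r$. For fixed $S$, the fraction of such $S'$ is at most $\binom sr(s/d)^r\le4^{-r^2}$.

We may assume $N\le2^{r^2}/12$, since $r^2\ge s^{4/3}$ and all the claimed bounds are $2^{O(s)}$. Lemma 4 and disjointness now give

$$\mathbb E_S\Pr_{\tilde P_S^{\otimes N}}[Y\in E_S]\le\binom ds^{-1}+2N2^{-r^2}\le\frac13 .$$

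Under $P_S$, the event $Y\in E_S$ has probability at least $2/3$. For some $S$, a change of at most $\eta$ in total variation thus changes this probability by at least $1/3$.

Lemma 3 gives $N\ge1/(144\epsilon_0^2\eta^2)$. If the protocol is two-sided, Lemma 2 also gives $N\ge1/(6\epsilon\eta)$. ∎

A trusted server can search for the parity directly, and this search is insensitive to a few records. Client-side privacy rules the search out and leaves only correlations of size about $2^{-s}$. Server-side privacy must then be paid for at that scale.

**Theorem 3 (The price of two-sided privacy).** *For every nontrivial task and every $\delta>0$,*

$$N_{\rm both}=O\big(M^{3/2}\sqrt{\ln(3/\delta)}\big).$$

*There is a sequence of learning tasks with $M\to\infty$, $\epsilon_0=1$ and $\ln(1/\delta)=O(\log M)$ for which $N_{\rm both}\ge M^{3/2-o(1)}$.*

*Proof.* For a nontrivial task, Lemma 2 gives $1/\epsilon\le6N_{\rm sv}$. Substitute this and $n=N_{\rm cl}$ into (5).

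For the lower bound, use Theorem 2 with $\epsilon_0=1$, $\epsilon=4^{-s}$ and $\delta=\epsilon^{10}$. Then $M=4^{s\pm o(s)}$ and $N_{\rm both}=8^{s\pm o(s)}$. ∎

## V. Sample Complexity Analysis of Choosing Impact Factors

To assign impact factors, a server must decide whether a group of clients has clean data. We model this as identity testing. A reference distribution $q$ on $\{1,\dots,k\}$ is known, and the server announces whether $P=q$ or $\mathrm{TV}(P,q)\ge\alpha$. Throughout, $k\ge2$ and $0<\alpha\le1/12$.

Here the obstruction concerns second derivatives. Lemma 3 bounds them by a multiple of $\omega^2$. The next lemma shows that server-side privacy replaces one factor $\omega$ by $\Lambda$, up to logarithms.

**Lemma 5 (Two-sided curvature).** *Let $g$ be a real polynomial satisfying (6), and let $L$ be an integer with $1\le L\le4\omega^2$. Suppose $|g(z)-g(z')|\le\Lambda|z-z'|+2^{-L}$ on $[0,1/4]$. Then*

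$$|g''(0)|\le32L^{3/2}\omega\Lambda+3072L^32^{-L}\omega^2.\tag{7}$$

*Proof.* Put $B=\sqrt L/(8\omega)\le1/4$. By Cauchy's estimate on the circle of radius $8B$, the $j$th coefficient of $g$ has modulus at most $e^{L/2}(8B)^{-j}$. The Taylor polynomial $p$ of degree $L$ therefore satisfies $|g-p|\le2^{-L}$ on $[0,B]$.

Let $m=\max_{[0,B]}|p'|$. Markov's inequality for polynomials gives $|p''|\le2L^2m/B$ on $[0,B]$. Hence $|p'|\ge m/2$ on some subinterval of length $\ell=B/(4L^2)$. Comparing its endpoints yields

$$m\ell/2\le\Lambda\ell+3\cdot2^{-L}.$$

Thus $m\le2\Lambda+24L^22^{-L}/B$. Substitute this into $|g''(0)|=|p''(0)|\le2L^2m/B$. ∎

For the upper bound we compress the alphabet. A smaller alphabet reduces the total client noise, but it also weakens the signal relative to the server noise.

**Lemma 6 (A one-upload tester).** *For every $q$ and every integer $1\le b\le k$, a two-sided protocol with $\delta=0$ and one upload per client solves the test with*

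$$N=O\left(\frac{kb}{\alpha^2\epsilon_0^2}+\frac{\sqrt{k/b}}{\alpha\epsilon}\right).\tag{8}$$

*Proof.* Partition the alphabet into $b$ blocks of size at most $2k/b$. Publish independent multipliers $v_1,\dots,v_k$, uniform on $[-1,1]$. Let $\Phi(j)\in\mathbb R^b$ equal $v_j$ in the coordinate of the block containing $j$, and zero elsewhere. Extend $\Phi$ linearly to measures.

Client $i$ uploads $\Phi(x_i)$ with independent Laplace noise of scale $2/\epsilon_0$ in each coordinate. The server averages the uploads to obtain $\bar y$, and adds Laplace noise of scale $2/(N\epsilon)$ to $\|\bar y-\Phi q\|_1$. It announces a deviation if the result exceeds $\gamma/2$, where $\gamma=\frac{\alpha}{50}\sqrt{b/k}$.

The map $\Phi$ has $\ell_1$ sensitivity at most $2$, which gives client-side privacy. For fixed multipliers and client noise, the server's statistic has sensitivity at most $2/N$. This gives server-side privacy even though the multipliers are public.

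Suppose that $u=P-q$ has $\|u\|_1\ge2\alpha$. Call a block $G$ bad if $|\sum_{j\in G}v_ju_j|<\|u_G\|_2/30$. By Ball's cube slicing theorem [24], the projection of a uniform vector in $[-1,1]^m$ on a unit vector has density at most $1/\sqrt2$. Each block is therefore bad with probability at most $1/20$. With probability at least $0.9$, the bad blocks carry at most half of $\sum_G\|u_G\|_2$. In that event,

$$\|\Phi u\|_1\ge\frac1{60}\sum_G\|u_G\|_2\ge\frac1{60}\sqrt{\frac b{2k}}\,\|u\|_1\ge\gamma.$$

If $P=q$, then $\Phi u=0$.

In either case, the noisy statistic differs from $\|\Phi u\|_1$ by at most $3b/(\epsilon_0\sqrt N)+2/(N\epsilon)$ in expected absolute value. This is below $\gamma/20$ for $N$ as in (8). The test therefore succeeds with probability at least $0.8$. ∎

**Theorem 4 (Identity testing).** *Let*

$$X=\left(\frac{k}{\alpha^2\epsilon_0\epsilon}\right)^{2/3}.$$

*For uniform $q$, we have $N_{\rm cl}=\Theta(k/(\alpha^2\epsilon_0^2))$ and*

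$$\Omega\left(\frac{k}{\alpha^2\epsilon_0^2}+\frac1{\alpha\epsilon}+\frac X{\log k}\right)\le N_{\rm both}\le O\left(\frac{k}{\alpha^2\epsilon_0^2}+\frac1{\alpha\epsilon}+X\right).$$

*The upper bounds hold for every $q$.*

*Proof.* The two terms of (8) both equal $X$ at $b_*=(\alpha\epsilon_0^2/(\epsilon\sqrt k))^{2/3}$. Taking $b=\min\{k,\lceil b_*\rceil\}$ gives the upper bound on $N_{\rm both}$. Taking $b=1$ and omitting the server noise gives the upper bound on $N_{\rm cl}$.

For the lower bounds, let $f(P)$ be the probability of announcing a deviation. Put $k'=\lfloor k/2\rfloor$ and $h=6\alpha/k$. Let $V$ be uniform on $\{k'+1,\dots,k\}$, and define

$$P_u=q+\sum_{j\le k'}u_j(e_j-V),\qquad u\in[-h,h]^{k'}.$$

Each $P_u$ is a distribution with mass at least $1/4$ spread uniformly on the support of $V$. Hence $P_u+z(e_j-V)$ is a distribution for $0\le z\le1/4$. At every vertex of the cube, $\mathrm{TV}(P_u,q)\ge k'h/2\ge\alpha$.

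Let $\Gamma$ be the maximum of $|\partial_{u_j}^2f(P_u)|$ over the cube and over $j$. Starting from $u=0$, replace the coordinates one at a time by independent uniform elements of $\{\pm h\}$. The first-order terms cancel, so each replacement changes the mean of $f(P_u)$ by at most $h^2\Gamma/2$. The total change is at least $1/3$. Therefore

$$\Gamma\ge A:=\frac{k}{27\alpha^2}.\tag{9}$$

Lemma 3 gives $\Gamma\le12\epsilon_0^2N$. Client-side privacy alone thus requires $N=\Omega(k/(\alpha^2\epsilon_0^2))$.

Now let the protocol be two-sided. Lemma 2, applied to a distribution at distance exactly $\alpha$ from $q$, gives $N\ge1/(6\alpha\epsilon)$. If $N\ge k^2/(\alpha^2\epsilon_0^2)$, we are done, because

$$X=\left(\frac{k^2}{\alpha^2\epsilon_0^2}\right)^{1/3}\left(\frac1{\alpha\epsilon}\right)^{2/3}.$$

Otherwise, take $L=\lceil C\ln k\rceil$ and $\omega=\max\{2\epsilon_0\sqrt N,\sqrt L\}$. The client-side bound just proved gives $\omega=O(\epsilon_0\sqrt N)$. We also have $\omega^2\le108kA+L$, so the last term of (7) is at most $A/2$ when $C$ is large.

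By Lemmas 2 and 3, Lemma 5 applies to each polynomial $g(z)=f(P_u+z(e_j-V))$. Together with (9), it gives

$$A/2\le32L^{3/2}\omega\Lambda=O\big(\epsilon_0\epsilon(N\log k)^{3/2}\big).$$

Hence $N=\Omega(X/\log k)$. ∎

For fixed $\alpha$, a trusted server needs $O(\sqrt{k/\epsilon}+1/\epsilon)$ records [15]. At $\epsilon_0=1$ and $\epsilon=1/k$, each guarantee alone therefore costs $\Theta(k)$ clients. Together they cost between $\Omega(k^{4/3}/\log k)$ and $O(k^{4/3})$. In the per-round accounting of [1], these budgets correspond to a total budget of one with $R=1$ and $T=k$.

**Corollary 1 (Choosing impact factors).** *Consider two groups of $N$ clients. One follows the uniform distribution $q$, and the other follows a distribution at least $\alpha$ from $q$. The server must release impact factors that give the clean group more than half of the total weight. The bounds of Theorem 4 hold for this task.*

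*Proof.* For the upper bounds, test the first group.

For the lower bounds, let $F(P,P')$ be the probability that the first group receives more than half of the weight. For every far $P$, we have $F(q,P)\ge2/3$ and $F(P,q)\le1/3$. One of the functions $P\mapsto F(q,P)$ and $P\mapsto1-F(P,q)$ therefore exceeds its value at $q$ by at least $1/6$ on all far $P$. The server can simulate the fixed group itself, and the proof of Theorem 4 needs only a constant gap. ∎

**Remark 1 (Approximate client-side DP).** Suppose that each client is $(\epsilon_0,\delta_0)$-DP against every server, with $\epsilon_0\le1/2$. Assume that it sends either a single upload, such as a Gaussian one, or interactive messages from finite sets.

Fix a reference record $x_0$. By [25] and [26], respectively, the client's strategies on $x$ and $x_0$ are mixtures $(1-\delta_0)\mathcal B+\delta_0\mathcal E$ and $(1-\delta_0)\mathcal B_0+\delta_0\mathcal E_0$, where $\mathcal B$ and $\mathcal B_0$ are $(\epsilon_0,0)$-indistinguishable. Let a client holding $x$ use $(1-\delta_0)\mathcal B+\delta_0\mathcal E_0$ instead.

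The new protocol has pure client-side budget $2\epsilon_0$, and its output law differs from the old one by at most $N\delta_0$. It satisfies Lemma 2 up to an additive $2N\delta_0$, which the slack in Lemma 5 absorbs when $2N\delta_0\le2^{-L}$. The lower bounds therefore persist when $N\delta_0\le1/100$ in Theorem 2, and when $N\delta_0\le k^{-C}$ in Theorem 4.

## VI. Results in Further Scenarios

### A. Pure Server-Side DP and Large Client-Side Budgets

Larger gaps occur outside the range of Theorem 3. Unlike the preceding examples, the tasks here are constructed for this purpose.

**Theorem 5 (Larger gaps).**

1. *Let $\epsilon_0=1$ and $\delta=0$. Every nontrivial task has $N_{\rm both}=O(M^2)$. For some tasks and budgets $\epsilon$, $N_{\rm both}\ge M^{2-o(1)}$.*
2. *For every large integer $K$, let $\epsilon_0=\ln(2K^3)$, $\epsilon=1$ and $\delta\le1/K$. There is a task with $N_{\rm cl}=1$, $N_{\rm sv}=O(\log K)$ and $N_{\rm both}=\Omega(K)$.*

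*Proof.* The quadratic upper bound follows from case 2 of Theorem 1 and $1/\epsilon\le6N_{\rm sv}$.

For the lower bounds, we pad a base task. Each record receives an independent string $z\in\{\pm1\}^r$, uniform subject to $\chi_J(z)=1$, where $J$ is an unknown nonempty set. The acceptable outputs are those of the base task, together with the name of $J$. Padding does not increase $N_{\rm cl}$. The exponential mechanism finds $J$, so $N_{\rm sv}=O(r/\epsilon)$.

Suppose $r\ge C(\epsilon_0+\ln(2N))$, and run a two-sided protocol for the padded task with uniform pads. Apply Lemma 4 with $\psi_J=\chi_J$ and $\rho=1/(2^r-1)$. The output solves the base task with probability at least

$$2/3-Ne^{\epsilon_0}\sqrt\rho-\rho\ge1/2.$$

It is also $(\epsilon,\delta)$-DP. It remains to choose base tasks that are hard for a trusted server.

For part 1, all clients hold the same $m$-bit string, which must be output. Randomized response gives $N_{\rm cl}=O(m\log m)$. Under pure DP, success probability $1/2$ and group privacy force $2^{m-1}e^{-\epsilon N}\le1$. With $\epsilon=1/m$ and $r=O(\log m)$, we get $M=O(m\log m)$ and $N_{\rm both}=\Omega(m^2)$.

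For part 2, the task is to output a point in the support of an arbitrary distribution on $K^3$ values. One client using $K^3$-ary randomized response suffices.

Now let $P$ be the empirical distribution of $K^2$ independent uniform points. Except with probability $N^2/K^2$, the sampled indices are distinct, and the records are then independent and uniform. Replacing one record by a fixed value shows that the output equals that record with probability at most $e/K^3+\delta$. The output equals an unsampled point with probability at most $1/K$. Success therefore requires

$$N^2/K^2+N(e/K^3+\delta)+1/K\ge1/2,$$

so $N=\Omega(K)$. Padding with $r=O(\log K)$ gives the claim. ∎

### B. Losses That Can Be Estimated on Every Dataset

The learner in Theorem 2 relies on an assumption about the distribution. If a client-side protocol can instead estimate all losses on every dataset, then the dependence on $\epsilon$ can match that of the exponential mechanism. The protocol below uses confidential messages from the server to the clients.

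**Theorem 6 (No increase in the server-side term).** *Let $\mathcal H$ be a finite class of $[0,1]$-valued losses. Let $0<\alpha\le1$, $0<\delta\le1/10$ and $\lambda=\ln(10|\mathcal H|)/\alpha$. Suppose a protocol with $N$ clients and client-side budget $\epsilon_0/2$ returns, on every dataset $D$ and with probability at least $1-\delta/12$, estimates satisfying*

$$\max_h|\tilde{\mathcal L}(h)-\mathcal L_D(h)|\le1/\lambda.$$

*If $N\ge2\lambda/\epsilon+C\lambda^2\ln^3(1/\delta)/\epsilon_0^2$, then a two-sided protocol with the same $N$ clients achieves excess empirical loss $\alpha$ with probability at least $2/3$.*

*Proof.* Obtain $\tilde{\mathcal L}$, and perform $J=\lceil e^4\ln(12/\delta)\rceil$ trials of rejection sampling.

In trial $j$, draw $h$ with probability proportional to $e^{-\lambda\tilde{\mathcal L}(h)}$. Each client reports $h(x_i)$ with Laplace noise of scale $2J/\epsilon_0$. The average report is $\mathcal L_D(h)+\xi_j$, where $\xi_j$ is independent of $h$. Accept $h$ with probability

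$$\min\big\{1,\ \exp\big(-2-\lambda(\mathcal L_D(h)+\xi_j-\tilde{\mathcal L}(h))\big)\big\}.$$

Release the first accepted $h$, or a fixed one if none is accepted. Composition gives client-side budget $\epsilon_0$.

By Bernstein's inequality, all $|\xi_j|\le1/\lambda$ except with probability $\delta/12$. Fix such values and an accurate $\tilde{\mathcal L}$. The exponential in the acceptance rule then lies in $[e^{-4},1]$. An accepted $h$ consequently has probability exactly proportional to $e^{-\lambda\mathcal L_D(h)}$, and all trials fail with probability at most $\delta/12$.

On every dataset, the release is therefore within $\delta/4$ in total variation of the exponential mechanism. Accuracy follows. So does $(\epsilon,\delta)$-DP, since $2\lambda/N\le\epsilon$ and $(1+e^\epsilon)\delta/4\le\delta$. ∎

## VII. Conclusion

The maximum rule for noisy weighted averages does not extend to federated learning in general. For client-side budgets at most one, the worst-case cost of combining the guarantees has exponent $3/2$ under approximate server-side DP, and exponent $2$ under pure DP. Even the choice of impact factors for two groups has exponent $4/3$. Additional rounds of interaction cannot remove these gaps. They arise when the server-side budget is too small to be met by client noise alone.

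Two questions remain open: the exact logarithmic factor in Theorem 4, and the corresponding rates under record-level privacy when each client holds many records.

## References

[1] M. Talaei and I. Izadi, "Enhancing federated learning with adaptive differential privacy and priority-based aggregation," arXiv:2406.18491, 2024.

[2] K. Wei et al., "Federated learning with differential privacy: Algorithms and performance analysis," *IEEE Trans. Inf. Forensics Secur.*, vol. 15, 2020.

[3] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, and R. Rogers, "Protection against reconstruction and its applications in private federated learning," arXiv:1812.00984, 2018.

[4] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, vol. 40, 2011.

[5] J. Duchi, M. Jordan, and M. Wainwright, "Local privacy and statistical minimax rates," in *FOCS*, 2013.

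[6] R. Bassily, V. Feldman, K. Talwar, and A. Thakurta, "Private stochastic convex optimization with optimal rates," in *NeurIPS*, 2019.

[7] Ú. Erlingsson et al., "Amplification by shuffling: From local to central differential privacy via anonymity," in *SODA*, 2019.

[8] V. Feldman, A. McMillan, and K. Talwar, "Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling," in *FOCS*, 2021.

[9] A. Girgis, D. Data, S. Diggavi, P. Kairouz, and A. T. Suresh, "Shuffled model of differential privacy in federated learning," in *AISTATS*, 2021.

[10] M. Pathegama, S. Avasarala, V. Cadambe, and J. Ziani, "Local differential privacy with correlated noise achieves central-DP optimal cost," arXiv:2605.30476, 2026.

[11] M. Joseph, J. Mao, and A. Roth, "Exponential separations in local differential privacy," in *SODA*, 2020.

[12] K. Georgiev and S. Hopkins, "Privacy induces robustness: Information-computation gaps and sparse mean estimation," in *NeurIPS*, 2022.

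[13] A. Blum et al., "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," in *STOC*, 1994.

[14] I. Diakonikolas, D. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *FOCS*, 2017.

[15] J. Acharya, Z. Sun, and H. Zhang, "Differentially private testing of identity and closeness of discrete distributions," in *NeurIPS*, 2018.

[16] J. Acharya, C. Canonne, C. Freitag, and H. Tyagi, "Test without trust: Optimal locally private distribution testing," in *AISTATS*, 2019.

[17] K. Amin, M. Joseph, and J. Mao, "Pan-private uniformity testing," in *COLT*, 2020.

[18] J. Acharya, C. Canonne, Y. Han, Z. Sun, and H. Tyagi, "Domain compression and its application to randomness-optimal distributed goodness-of-fit," in *COLT*, 2020.

[19] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

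[20] C. Canonne, A. Jain, G. Kamath, and J. Li, "The price of tolerance in distribution testing," in *COLT*, 2022.

[21] B. Balle, G. Barthe, and M. Gaboardi, "Privacy amplification by subsampling: Tight analyses via couplings and divergences," in *NeurIPS*, 2018.

[22] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *FOCS*, 2007.

[23] A. Kalai, A. Samorodnitsky, and S.-H. Teng, "Learning and smoothed analysis," in *FOCS*, 2009.

[24] K. Ball, "Cube slicing in $\mathbb R^n$," *Proc. Amer. Math. Soc.*, vol. 97, 1986.

[25] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," in *ICML*, 2015.

[26] X. Lyu, "Composition theorems for interactive differential privacy," in *NeurIPS*, 2022.
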